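\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs,enumitem,float}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Escaping Saddle Points via Curvature Probes:\\
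Optimal Query Complexity and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method that escapes a saddle point using function values learns the Hessian one number at a time. We determine how many numbers it needs. Let $H$ be a symmetric $d\times d$ matrix with $\norm H\le\ell$, and let $9\le\ell/\gamma\le d^{1/4}$. We prove that distinguishing $\lambda_{\min}(H)\ge0$ from $\lambda_{\min}(H)\le-\gamma$ takes $\Theta(d\sqrt{\ell/\gamma}\,\log d)$ curvature probes $v^\top Hv$. The lower bound holds for all randomized, fully adaptive algorithms, even if each query may be an arbitrary linear functional of $H$. It implies the optimal lower bound for matrix-vector products and gives the number of function values needed to escape one saddle. We also show that finding a direction of negative curvature takes $\Omega(\sqrt{\ell/\gamma}\,\log d)$ rounds in high dimension, even with $d^{2-\beta}$ queries per round for a fixed $\beta>0$. For the spiked Wigner model of strength $\lambda>1$ we find the leading constant. Recovery takes $(1+o(1))\,d\log d/\omega$ queries, where $\omega=\lambda^2(1-e^{-\omega})$, and detection takes half as many. A cyclic probing algorithm attains both thresholds. It recovers the spike after reading fewer than half as many numbers as any method based on matrix-vector products.
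\end{abstract}

\section{Introduction}

At a point with vanishing gradient, an optimization method has to decide whether a direction of negative curvature exists, and find one if it does. With Hessian-vector products, the Lanczos method does this in $O(\sqrt\kappa\log d)$ steps \cite{kw92}. Here $\kappa=\ell/\gamma$ is the ratio of the smoothness constant to the curvature tolerance. With function values, the basic operation is a \emph{curvature probe}: a central difference that returns the single number $v^\top\nabla^2f(x)v$. Simulating Lanczos takes $O(d\sqrt\kappa\log d)$ probes.

Probes are much more flexible than products, because every number can be chosen in the light of all earlier ones. One may therefore hope to do better. The PSD-Probe routine of Alpay and Alakkad \cite{psd} is meant to detect negative curvature with $O(\log(d/\delta))$ random probes. The same paper suggests that extra probes could make the length of an escape episode independent of $d$. These proposals raise two questions. How many probes does a saddle really cost? Can more probes buy a shorter episode?

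Lower bounds for matrix-vector products do not answer them. Charging a whole product for each probe gives only $\Omega(\sqrt\kappa\log d)$. To our knowledge, no bound above order $d$ was known for adaptive probes at fixed $\kappa$. We answer both questions in the stronger model of arbitrary linear measurements.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*,itemsep=1ex]
\item \textbf{Optimal query complexity:} Detecting negative curvature takes $\Theta(d\sqrt\kappa\log d)$ adaptive linear measurements (Theorem~\ref{thm:main}). Escaping one saddle takes the same number of function values (Corollary~\ref{cor:values}).
\item \textbf{Optimal number of rounds:} Finding a direction of negative curvature takes $\Omega(\sqrt\kappa\log d)$ rounds, even with $d^{2-\beta}$ measurements in each (Theorem~\ref{thm:rounds}).
\item \textbf{Exact constants:} In the spiked Wigner model, detection and recovery have sharp thresholds at $d\log d/(2\omega)$ and $d\log d/\omega$ measurements. A cyclic algorithm attains them, and no method based on matrix-vector products reaches the recovery threshold (Theorem~\ref{thm:sharp}).
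\item \textbf{A delay inequality for information:} Up to small errors, the information held about the hidden direction is at most $\lambda^2$ times its own average over the last $d$ queries (Section~\ref{sec:technical}). This is the source of both the factor $d$ and the constant $\omega$.
\end{itemize}

\subsection{Related Work}

\textbf{Escaping saddle points.} Perturbed gradient descent finds second-order stationary points with polylogarithmic dependence on $d$ \cite{jin17}. Explicit searches for negative curvature need a single logarithm \cite{carmon18,neon2,zhangli21}. Zhang, Xiong and Gu \cite{zxg22} carry out such searches with function values. The upper bound in Theorem~\ref{thm:main} belongs to this line of work and is not new. Dorn et al.\ \cite{dorn26} prove lower bounds for exact function values in convex optimization.

\textbf{Matrix-vector lower bounds.} The closest results are those of Simchowitz, El Alaoui and Recht \cite{ser17,ser18}. They show that approximating a top eigenvector takes $\Omega(\log d/\sqrt{\mathrm{gap}})$ products when $d$ is polynomially large in $1/\mathrm{gap}$. We use their hard distribution, and their strategy of bounding the growth of information about the spike. In their recursion every query may multiply the information by a fixed factor. Our task is to show that this takes order $d$ scalar queries. Other approaches use Wishart matrices \cite{bhsw20} or a reduction to block Krylov methods \cite{chewi23,bn23}. They also rely on each query being a product.

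\textbf{Linear measurements.} Needell, Swartworth and Woodruff \cite{nsw22} study testing positive semidefiniteness from vector-matrix-vector queries, with tolerances measured in Schatten norms and bounds that are tight up to logarithms. Estimating the operator norm from non-adaptive measurements takes $\Omega(d^2)$ of them \cite{lw16}. Kacham and Woodruff \cite{kacham23} show that recovering a planted low-rank matrix with $d^{2-\beta}$ measurements per round takes $\Omega(\log d/\log\log d)$ rounds. For rank one, Theorem~\ref{thm:rounds} removes the $\log\log d$ and adds the factor $\sqrt\kappa$. A bound on rounds does not give a superlinear bound on the total number of measurements.

\textbf{Information inequalities.} Bounding mutual information by Fisher information through a logarithmic Sobolev inequality \cite{gross75} is a known device; see Aras et al.\ \cite{aras19}. Controlling a data-dependent selection by mutual information follows Russo and Zou \cite{russo16}.

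\textbf{Sequential updates.} Our cyclic algorithm is in the spirit of Gauss--Seidel iteration and swept approximate message passing \cite{swamp15}. Its analysis uses Gaussian conditioning, as in \cite{bolthausen14}.

\section{Mathematical Framework}

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms. For symmetric matrices, $\ip AB=\tr(AB)$ and $\norm A_F^2=\ip AA$. The eigenvalues of $A$ are $\mu_1(A)\ge\dots\ge\mu_d(A)$, and $\Sigma_k(A)=\mu_1(A)+\dots+\mu_k(A)$. Logarithms are natural, and $\kappa=\ell/\gamma\ge1$.

\subsection{Regularity Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $f:\R^d\to\R$ has $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and bounded sublevel sets.
\end{assumption}

We put $\Delta_f=f(x_0)-\inf f$, where $x_0$ is the starting point. For a unit vector $v$ and $h>0$, Taylor's theorem gives
\begin{equation}\label{eq:bias}
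\left|\frac{f(x+hv)-2f(x)+f(x-hv)}{h^2}-v^\top\nabla^2f(x)v\right|\le\frac{\rho h}3 .
\end{equation}

\subsection{Optimality Condition and Query Model}

A point $x$ is an $(\epsilon,\gamma)$-approximate second-order stationary point (SOSP) if $\norm{\nabla f(x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$. The second condition leads to two problems.

\begin{definition}[Testing and Search]
Let $H$ be an unknown symmetric matrix with $\norm H\le\ell$. \emph{Testing} is the problem of deciding whether $\lambda_{\min}(H)\ge0$ or $\lambda_{\min}(H)\le-\gamma$, given that one of these holds. \emph{Search} is the problem of finding a unit vector $v$ with $v^\top Hv\le-\gamma/2$, given that $\lambda_{\min}(H)\le-\gamma$.
\end{definition}

\begin{definition}[Measurements]
A \emph{linear measurement} returns the exact value of $\ip QH$ for a symmetric matrix $Q$. This matrix may be any measurable function of the earlier answers and a random seed. A \emph{probe} is a measurement with $Q=vv^\top$.
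\end{definition}

A product $Hv$ consists of $d$ linear measurements. Conversely, the identity
\begin{equation}\label{eq:polar}
2(Hv)_i=(v+e_i)^\top H(v+e_i)-v^\top Hv-H_{ii}
\end{equation}
shows that, once the diagonal has been probed, any $n$ entries of $Hv$ cost $n+1$ probes.

\subsection{The Hard Distribution}\label{sec:model}

Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE). It is the centered Gaussian symmetric matrix with $\E\ip QW^2=\frac2d\norm Q_F^2$ for all symmetric $Q$. Let $u\sim\mathcal N(0,\Id)$ be independent of $W$. We write $\Prob_\lambda$ for the model
\begin{equation}\label{eq:model}
M=W+\frac\lambda d\,(uu^\top-\Id).
\end{equation}
The shift by $\lambda\,\Id/d$ keeps the trace from revealing the spike. Under $\Prob_0$ we have $M=W$. Expectations are under $\Prob_\lambda$.

In lower bounds we fix the random seed; all estimates are uniform in it. The number $N$ of measurements will always be below $d(d+1)/2$. By Gram--Schmidt, replacing redundant queries by new ones, we may assume that $Q_1,\dots,Q_N$ are orthonormal. This loses no information and preserves any grouping into rounds. The rescaled answers are
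\begin{equation}\label{eq:answers}
y_t=\sqrt{d/2}\,\ip{Q_t}M=\theta\ip{Q_t}{uu^\top-\Id}+z_t,\qquad\theta=\frac\lambda{\sqrt{2d}} .
\end{equation}
Given $u$ and $y_1,\dots,y_{t-1}$, the component of $W$ orthogonal to $Q_1,\dots,Q_{t-1}$ is still an isotropic Gaussian. Hence the $z_t$ are independent standard normals, independent of $u$.

Let $\I_t$ be the mutual information between $u$ and $(y_1,\dots,y_t)$, with $\I_t=0$ for $t\le0$. We use the Donsker--Varadhan inequality in the following form. If the function $\phi$ is determined by $y_1,\dots,y_t$, and $u'$ is an independent copy of $u$, then
\begin{equation}\label{eq:dv}
\E\,\phi(u)\le\I_t+\E\log\E_{u'}e^{\phi(u')} .
\end{equation}

\section{The Chebyshev-Probe Algorithm and Its Optimality}

\begin{algorithm}[H]
\caption{Chebyshev-Probe}\label{alg:cheb}
\KwIn{Probe access to $H$, bounds $\ell,\gamma$, confidence $\delta\in(0,1)$}
\textbf{Set parameters:} $m\gets\lceil\frac12\sqrt\kappa\log(13\kappa d/\delta^2)\rceil$, and write $A=\Id-\frac{2H+\gamma\,\Id}{\ell+\gamma/2}$\;
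Probe the diagonal of $H$, and compute all products below by \eqref{eq:polar}\;
Draw $v_0$ uniformly from the unit sphere and set $v_1\gets Av_0$\;
\For{$j=1$ \KwTo $m-1$}{$v_{j+1}\gets2Av_j-v_{j-1}$\;}
\eIf{$v_m^\top Hv_m<0$}{\KwRet{$v_m/\norm{v_m}$}\;}{\KwRet{``no negative curvature''}\;}
\end{algorithm}

\subsection{Main Theoretical Result}

\begin{theorem}[Optimal Query Complexity]\label{thm:main}
There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$ and $9\le\kappa\le d^{1/4}$. A randomized algorithm that solves testing with probability at least $2/3$, using at most $N$ adaptive linear measurements, has
\[
N>\frac1{480}\,d\sqrt\kappa\,\log d .
\]
This remains true under the promise $\lambda_{\min}(H)\ge-3\gamma$. Conversely, Algorithm~\ref{alg:cheb} solves testing and search with probability at least $1-\delta$, using $(d+1)(m+1)=O(d\sqrt\kappa\log(d/\delta))$ probes.
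\end{theorem}

\begin{proof}
The lower bound uses the three lemmas stated after this proof. All asymptotics are uniform in $\kappa$.
\begin{enumerate}[leftmargin=*]
\item \textbf{The Instance:} Put $\tau=3/\sqrt\kappa\in[d^{-1/8},1]$, $\lambda=1+\tau$ and $\zeta=0.1/\kappa$. Let
\begin{equation}\label{eq:H}
H=\frac{\ell}{4.3}\bigl((2+\zeta)\Id-M\bigr).
\end{equation}
Measurements of $H$ and of $M$ are equivalent. Since $d^{-1/3}=o(\zeta)$, the errors in Lemma~\ref{lem:spectrum} are at most $\zeta$ with probability $1-o(1)$. On this event, $\lambda_{\max}(H)\le\ell(4+2\zeta+2/d)/4.3\le\ell$ under both $\Prob_0$ and $\Prob_\lambda$. Under $\Prob_0$ we have $H\succeq0$. Under $\Prob_\lambda$, the relation $\lambda+1/\lambda-2=\tau^2/\lambda\in[4.5/\kappa,9/\kappa]$ gives $\lambda_{\min}(H)\in[-3\gamma,-\gamma]$. A correct tester therefore distinguishes $\Prob_0$ from $\Prob_\lambda$ with advantage at least $1/3-o(1)$.

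\item \textbf{Bounding the Information:} Apply Lemma~\ref{lem:growth} with $\alpha=\tau/10$, $B=20$ and $w=16\tau$. By convexity, $(1+\tau)^2(1+\tau/10)^2\le1+3.84\tau$. Thus $\Lambda\le1+4\tau\le5$ for large $d$, and
\[
\Lambda(1+w/B)\le1+8\tau=1+\frac w2\le\frac w{1-e^{-w}},
\]
which is condition \eqref{eq:cond}. Suppose that $N\le d\sqrt\kappa\log d/480=d\log d/(160\tau)$. Then $e^{wN/d}\le d^{1/10}$, so
\[
\I_N=O\bigl(\tau^{-3}d^{1/10}\log^2d\bigr)=O\bigl(d^{19/40}\log^2d\bigr)=o(\sqrt d).
\]

\item \textbf{Bounding the Advantage:} By Lemma~\ref{lem:testing}, the advantage is $o(1)$. This contradicts Step~1 for large $d$.

\item \textbf{The Upper Bound:} If $H\succeq0$, the algorithm answers correctly. Let $\lambda_{\min}(H)\le-\gamma$. We have $v_m=\mathcal T_m(A)v_0$, where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. Eigenvalues of $H$ in $[-\gamma/2,\ell]$ correspond to eigenvalues of $A$ in $[-1,1]$, where $|\mathcal T_m|\le1$. The smallest eigenvalue of $H$ corresponds to one that is at least $1+1/(\kappa+\frac12)\ge\cosh(\kappa^{-1/2})$, where $\mathcal T_m\ge\frac12e^{m/\sqrt\kappa}$. With probability at least $1-\delta$, the squared component of $v_0$ along this eigenvector is at least $\delta^2/d$. In that case
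\begin{equation}\label{eq:slack}
v_m^\top\Bigl(H+\frac\gamma2\Id\Bigr)v_m\le\frac{3\ell}2-\frac\gamma2\cdot\frac{\delta^2}d\cdot\frac{e^{2m/\sqrt\kappa}}4\le-\frac\ell8 ,
\end{equation}
so the output solves search. The number of probes is $d+m(d+1)+1$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Growth of Information]\label{lem:growth}
Let $\lambda>1$, $\alpha\in(0,1]$ and $w>0$, and let $B\ge2$ be an integer. Put $\Lambda=\lambda^2(1+\alpha)^2(1+2B/d)$, and suppose that
\begin{equation}\label{eq:cond}
\Lambda\Bigl(1+\frac wB\Bigr)\frac{1-e^{-w}}w\le1 .
\end{equation}
Then every algorithm satisfies
\[
\I_N\le\frac{4\lambda^2B\log(1+1/\alpha)}{\alpha(\lambda^2-1)}\cdot\frac Nd\cdot e^{w(N/d+1)} .
\]
\end{lemma}

\begin{lemma}[Information Needed for Detection and Recovery]\label{lem:testing}
Let $\mathrm{TV}$ be the total variation distance between the laws of $(y_1,\dots,y_N)$ under $\Prob_\lambda$ and $\Prob_0$. Let $v$ be a unit vector determined by these answers. Then
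\[
\mathrm{TV}^2\le\frac{\lambda(8\I_N+1)}{\sqrt{2d}}\qquad\text{and}\qquad\E\ip uv^2\le4\I_N+\frac32 .
\]
\end{lemma}

\begin{lemma}[Location of the Spectrum]\label{lem:spectrum}
Uniformly for $1+d^{-1/8}\le\lambda\le2$, with probability $1-o(1)$ under $\Prob_\lambda$,
\[
\norm W\le2+d^{-1/3}\qquad\text{and}\qquad\lambda_{\max}(M)=\lambda+1/\lambda+O(d^{-1/3}).
\]
\end{lemma}

Lemma~\ref{lem:growth} is proved in Section~\ref{sec:technical}, and the other two in Appendix~\ref{app:proofs}. Estimates like Lemma~\ref{lem:spectrum} are known \cite{ser18}; we include a short proof for this range of $\lambda$.

\section{Algorithm Variants}

\subsection{Finite-Difference Variant}

\begin{corollary}[Cost of One Escape in Function Values]\label{cor:values}
Let $\gamma=\sqrt{\rho\epsilon}$ and $81\le\kappa\le d^{1/4}$, and let $d$ exceed an absolute constant. Consider the functions that satisfy Assumption~\ref{ass:smooth} and
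\[
\nabla f(x_0)=0,\qquad\lambda_{\min}(\nabla^2f(x_0))\le-\gamma,\qquad\Delta_f\le486\,\gamma^3/\rho^2 .
\]
Suppose that, on each of them, an algorithm returns with probability at least $2/3$ a point $x$ that has $f(x)<f(x_0)$ or is an $(\epsilon,\gamma)$-SOSP. Then its query budget is at least $\frac1{1500}d\sqrt\kappa\log d$, even if each query may be an exact function value or an exact directional derivative. Conversely, $O(d\sqrt\kappa\log(d/\delta))$ function values suffice to decrease $f$ by $\gamma^3/(12\rho^2)$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Consider testing with parameters $(\ell/3,3\gamma)$, under the promise $\lambda_{\min}(H)\ge-9\gamma$. Put $x_0=0$ and
\[
f(x)=\tfrac12x^\top Hx+\varphi(\norm x),\qquad\varphi(0)=\varphi'(0)=0,\quad\varphi''(r)=\min\{\rho r,2\ell/3\}.
\]
At $r=\norm x$, the Hessian of the radial term has eigenvalues $\varphi''(r)$ and $\varphi'(r)/r$. Both lie in $[0,\min\{\rho r,2\ell/3\}]$. Its third derivative, along a unit vector whose angle with $x$ has cosine $c$, is almost everywhere
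\[
\varphi'''(r)\,c^3+3\,\frac{\varphi''(r)-\varphi'(r)/r}{r}\,c(1-c^2).
\]
Since $0\le\varphi''-\varphi'/r\le\rho r/2$, this is at most $\rho(3|c|-|c|^3)/2\le\rho$ in absolute value. Moreover $f(x)\ge\varphi(r)-\frac92\gamma r^2$. The right side tends to infinity with $r$, and its minimum is $-486\gamma^3/\rho^2$, at $r=18\gamma/\rho$. So $f$ is in the stated class whenever $\lambda_{\min}(H)\le-3\gamma$.

In that case a successful output has $x^\top Hx<0$. This is clear if $f(x)<0$. If $x$ is an SOSP, then $\nabla^2f(x)\preceq H+\rho r\,\Id$ forces $r\ge2\gamma/\rho$. Hence $\varphi'(r)\ge2\epsilon$, and
\[
x^\top Hx=\ip{\nabla f(x)}x-r\varphi'(r)\le-\epsilon r<0 .
\]
Each query to $f$ is answered by one linear measurement of $H$, and one further probe at $x$ solves testing. Theorem~\ref{thm:main}, with $\kappa/9$ in place of $\kappa$, gives $N+1>d\sqrt\kappa\log d/1440$.

For the upper bound, run Algorithm~\ref{alg:cheb} on $\nabla^2f(x_0)$ with central differences. By \eqref{eq:bias}, the computed $v_m$ converges to the exact one as $h\to0$, uniformly in $f$ and $v_0$. Inequality \eqref{eq:slack} has uniform slack, so some $h$ depending only on the parameters yields a unit vector $v$ with $v^\top\nabla^2f(x_0)v\le-\gamma/2$. The average of $f$ over the two points $x_0\pm(\gamma/\rho)v$ is then at most $f(x_0)-(\frac14-\frac16)\gamma^3/\rho^2$.
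\end{proof}

\subsection{Batched Variant}

A batched algorithm chooses all measurements of a round before it sees any of their answers. Algorithm~\ref{alg:cheb} runs in $O(\sqrt\kappa\log(d/\delta))$ rounds of $O(d)$ probes. Much larger batches do not change this order.

\begin{theorem}[Optimal Number of Rounds]\label{thm:rounds}
Fix $\beta\in(0,1]$. Let $d$ be large enough in terms of $\beta$, and let $9\le\kappa\le d^{\beta/5}$. An algorithm that solves search with probability at least $2/3$, using at most $d^{2-\beta}$ linear measurements per round, needs more than $\frac\beta{30}\sqrt\kappa\log d$ rounds.
\end{theorem}

\begin{proof}
Consider $R$ rounds, each padded to exactly $n$ measurements. Put $\Lambda_1=\lambda^2(1+\alpha)^2(1+1/d)$. The queries of the first $r$ rounds are determined by the first $(r-1)n$ answers. Lemmas~\ref{lem:fisher} and~\ref{lem:top} below, with $k=d$, give
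\[
\I_{rn}\le\Lambda_1\I_{(r-1)n}+\frac{4\lambda^2Rn}{\alpha d}\log(1+1/\alpha).
\]
Iterating, we obtain for all $\lambda>1$ and $\alpha\in(0,1]$
\begin{equation}\label{eq:rounds}
\I_{Rn}\le\frac{4\lambda^2R^2n}{\alpha d}\log(1+1/\alpha)\,\Lambda_1^R .
\end{equation}
Use the instance \eqref{eq:H} with $\alpha=\tau/10$, so that $\Lambda_1\le e^{4\tau}$. If $n\le d^{2-\beta}$ and $R\le\frac\beta{30}\sqrt\kappa\log d$, then $\Lambda_1^R\le d^{0.4\beta}$. Hence
\[
\I_{Rn}=O\bigl(\kappa^{3/2}d^{1-0.6\beta}\log^3d\bigr)=o(d/\kappa).
\]
When $\norm W\le2+\zeta$, a unit vector with $v^\top Hv\le-\gamma/2$ satisfies $\lambda\ip uv^2/d\ge2.15/\kappa$, and so $\ip uv^2\ge d/\kappa$. By Lemma~\ref{lem:testing} and Markov's inequality, this has probability $o(1)$.
\end{proof}

\subsection{Cyclic Variant}

Single measurements do improve the leading constant in the model \eqref{eq:model}. The next algorithm reads one block of a product and uses the result at once in choosing the next query.

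\begin{algorithm}[H]
\caption{Cyclic-Probe}\label{alg:cyclic}
\KwIn{Probe access to $M$, strength $\lambda>1$, number of blocks $B$, number of steps $T$}
\textbf{Set parameters:} let $\varrho>1$ solve $\frac{\lambda^2}B\sum_{j=1}^B\varrho^{-2j}=1$, and put $c_j\gets\lambda\varrho^{-j}/\sqrt B$\;
Split the coordinates into blocks $S_0,\dots,S_{B-1}$ whose sizes differ by at most one\;
For $1-B\le t\le0$, let $q_t$ be a coordinate vector in block $S_{t\bmod B}$\;
Probe the diagonal of $M$\;
\For{$t=1$ \KwTo $T$}{
$p_t\gets\sum_{j=1}^Bc_jq_{t-j}$\;
Obtain $(Mp_t)_i$ for $i\in S_{t\bmod B}$ by \eqref{eq:polar}\;
Let $\Pi_t$ project onto the vectors supported on $S_{t\bmod B}$ and orthogonal to all earlier $q_s$\;
$q_t\gets\Pi_tMp_t/\norm{\Pi_tMp_t}$\;}
\KwRet{$q_T$}\;
\end{algorithm}

\begin{theorem}[Sharp Thresholds]\label{thm:sharp}
Fix $\lambda>1$ and $\eta\in(0,1)$. Let $\omega$ be the positive root of $\omega=\lambda^2(1-e^{-\omega})$, and put $N_*=d\log d/\omega$. The following hold as $d\to\infty$, with limits of random variables taken in probability.
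\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With at most $(1-\eta)N_*/2$ linear measurements, every test between $\Prob_0$ and $\Prob_\lambda$ has advantage $o(1)$. With $(1+\eta)N_*/2$ probes, some test has error probability $o(1)$ under both.
\item With at most $(1-\eta)N_*$ linear measurements, every unit output $v$ has $\ip uv^2/d\to0$. With $(1+\eta)N_*$ probes, some unit output has $\ip uv^2/d\to1-\lambda^{-2}$ and $v^\top Mv\to\lambda+1/\lambda$.
\item With at most $(1-\eta)\log d/\log(\lambda^2)$ matrix-vector products, every unit output has $\ip uv^2/d\to0$. Moreover $\omega>2\log(\lambda^2)$.
\end{enumerate}
\end{theorem}

The limits attained in (ii) are those of the top eigenvector of $M$. By (iii), a method based on products must read more than $2N_*$ numbers to reach any constant overlap.

\begin{proof}
We treat the lower bounds first.
\begin{enumerate}[leftmargin=*]
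\item \textbf{Linear Measurements:} Choose $w$ with $\omega<w<\omega/(1-\eta)$. The function $(1-e^{-w})/w$ is strictly decreasing, so $\lambda^2(1-e^{-w})/w<1$. Thus \eqref{eq:cond} holds for a small fixed $\alpha$, a large fixed $B$ and all large $d$. Lemma~\ref{lem:growth} gives $\I_N=O((N/d)e^{wN/d})$. This is $o(\sqrt d)$ under the budget in (i) and $o(d)$ under the budget in (ii). Now apply Lemma~\ref{lem:testing}.

\item \textbf{Products:} Inequality \eqref{eq:rounds}, with $n=d$ and a small fixed $\alpha$, bounds the information by $o(d)$ under the budget in (iii). Also
\[
\lambda^2=\frac{\omega}{1-e^{-\omega}}=e^{\omega/2}\frac{\omega/2}{\sinh(\omega/2)}<e^{\omega/2}.
\]

\item \textbf{Cost of Cyclic-Probe:} The number $\omega_B=2B\log\varrho$ solves $\frac{\lambda^2}B\sum_{j=1}^Be^{-\omega_Bj/B}=1$. By convergence of Riemann sums and monotonicity, $\omega_B\to\omega$ as $B\to\infty$. With $T$ and $\sigma$ as in Lemma~\ref{lem:cyclic} below, the algorithm uses at most $d+T(d/B+2)=(\sigma+o(1))\,d\log d/\omega_B$ probes.

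\item \textbf{Detection:} Take $\sigma$ slightly above $1/2$ and $B$ large. By Lemma~\ref{lem:cyclic}, $q_T^\top Wq_T\sim\mathcal N(0,2/d)$ under both hypotheses. Under $\Prob_\lambda$, the probe $q_T^\top Mq_T$ exceeds this by at least $d^{\sigma-1-o(1)}$ with probability $1-o(1)$. Comparing it with $\log d/\sqrt d$ gives the test.

\item \textbf{Recovery:} Let $V$ be as in Lemma~\ref{lem:cyclic}. Write $M_V$ for the compression of $M$ to $V$ and $u_V$ for the projection of $u$. We have $\dim V/d\to1$ and $\norm{u_V}^2/d\to1$. Conditionally on $u$ and the $q_t$, the matrix $M_V$ is therefore within $o(1)$ in norm of a normalized GOE matrix on $V$ plus $\lambda\hat u\hat u^\top$, where $\hat u=u_V/\norm{u_V}$.

For fixed $\lambda>1$, the top eigenvalue of such a matrix tends to $\lambda+1/\lambda$, and its top eigenvector $v_1$ satisfies $\ip{v_1}{\hat u}^2\to1-\lambda^{-2}$ \cite{bgn11}. By interlacing, the other eigenvalues are at most $2+o(1)$ in absolute value. Since the gap is constant, the same statements hold for $M_V$.

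The conditional law of $M_V$ is invariant under rotations of $V$ that fix $\hat u$. The part of $v_1$ orthogonal to $\hat u$ thus contributes $O(d^{-1/2})$ to $\ip{v_1}{q_T}$, in probability. Hence $|\ip{v_1}{q_T}|\ge d^{-(1-\sigma)/2-o(1)}$. Run the power method on $M_V$ from $q_T$ for
\[
\left\lceil\frac{(1-\sigma)\log d}{\log\bigl((\lambda+1/\lambda)/2\bigr)}\right\rceil
\]
steps, at $d+1$ probes each. This amplifies the $v_1$ component relative to the rest by at least $d^{1-\sigma-o(1)}$, so the normalized iterate is $\pm v_1+o(1)$. For $\sigma$ close to $1$ and $B$ large, the total cost is at most $(1+\eta)N_*$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Progress of Cyclic-Probe]\label{lem:cyclic}
Fix $\lambda>1$, $B\ge1$ and $\sigma\in(0,1)$, and run Algorithm~\ref{alg:cyclic} with $T=\lfloor\sigma\log d/(2\log\varrho)\rfloor$. Let $V$ be the orthogonal complement of $\{q_t:t<T\}$, which contains $q_T$. Under both $\Prob_0$ and $\Prob_\lambda$, conditionally on $u$ and the $q_t$, the compression of $W$ to $V$ has the law it would have for a fixed subspace. Under $\Prob_\lambda$, with probability $1-o(1)$,
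\[
\ip u{q_T}^2\ge d^\sigma/\log^3d\qquad\text{and}\qquad\sum_{t\le T}\ip u{q_t}^2=O(d^\sigma\log^2d).
\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:proofs}.

\section{The Delay Inequality and Its Role}\label{sec:technical}

The lower bounds rest on the $d\times d$ matrix
\[
F_t=\sum_{s\le t}(Q_su)(Q_su)^\top,\qquad F_t=0\ \text{ for }t\le0 .
\]
Its trace bounds the information, and the information in turn bounds its leading eigenvalues. A query adds only a rank-one term, so it takes $d$ queries to raise all eigenvalues to a new level. We prove these three facts and then combine them.

\begin{lemma}[The Trace Bounds the Information]\label{lem:fisher}
For every $t$, we have $\I_t\le\frac{\lambda^2}d\,\E\tr F_t<\infty$.
\end{lemma}

\begin{proof}
Fix the answers $y_1,\dots,y_t$. This fixes the queries. By \eqref{eq:answers}, the density of the posterior of $u$ with respect to its prior is proportional to
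\[
\exp\Bigl(-\frac12\sum_{s\le t}\bigl(y_s-\theta\ip{Q_s}{uu^\top-\Id}\bigr)^2\Bigr).
\]
The gradient of its logarithm in $u$ is $2\theta\sum_sz_sQ_su$. For the standard Gaussian measure $\pi$, the logarithmic Sobolev inequality \cite{gross75} states that $\mathrm{KL}(\nu\,\|\,\pi)\le\frac12\E_\nu\norm{\nabla\log(d\nu/d\pi)}^2$. Apply it to the posterior and average over the answers:
\[
\I_t\le2\theta^2\,\E\Bigl\lVert\sum_{s\le t}z_sQ_su\Bigr\rVert^2=\frac{\lambda^2}d\sum_{s\le t}\E\norm{Q_su}^2 .
\]
The cross terms vanish because $z_s$ is independent of $(u,z_1,\dots,z_{s-1})$, which determines $Q_s$. The sum is finite since $\norm{Q_su}\le\norm u$.
\end{proof}

\begin{lemma}[The Information Bounds the Leading Eigenvalues]\label{lem:top}
Let $1\le k\le d$ and $\alpha\in(0,1]$. Suppose that $Q_1,\dots,Q_t$ are determined by $y_1,\dots,y_r$; this always holds for $r=t$. Then
\[
\E\,\Sigma_k(F_t)\le(1+\alpha)^2\Bigl[(k+1)\,\I_r+\frac t\alpha\log(1+1/\alpha)\Bigr].
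\]
\end{lemma}

\begin{proof}
Put $P=\sum_{s\le t}Q_s^2$, so that $\tr P=t$. Let $a_1,\dots,a_k$ be orthonormal leading eigenvectors of $F_t$, and define the nonnegative quadratic form
\[
\Psi(v)=\sum_{j\le k}\sum_{s\le t}\ip{a_j}{Q_sv}^2 .
\]
Then $\Psi(u)=\Sigma_k(F_t)$. Bessel's inequality for the $a_j$ gives $\Psi(v)\le v^\top Pv$ for all $v$. Bessel's inequality for the $Q_s$ gives
\[
\Psi(v)\le\sum_{j\le k}\Bigl\lVert\frac{a_jv^\top+va_j^\top}2\Bigr\rVert_F^2=\sum_{j\le k}\frac{\norm v^2+\ip{a_j}v^2}2\le\frac{k+1}2\norm v^2 .
\]
Write $u=u_1+u_2$, where $u_1$ is the projection onto the eigenspaces of $P$ with eigenvalue at least $\alpha(k+1)/2$. Use the second bound for $u_1$ and the first for $u_2$:
\begin{equation}\label{eq:G}
\Sigma_k(F_t)\le(1+\alpha)\Psi(u_1)+(1+1/\alpha)\Psi(u_2)\le(1+\alpha)\frac{k+1}2\,u^\top Gu .
\end{equation}
Here $G=\min\{\Id,\,2P/(\alpha(k+1))\}$, with the minimum applied to eigenvalues. Although the $a_j$ depend on $u$, the matrix $G$ is determined by $y_1,\dots,y_r$. It satisfies $0\preceq G\preceq\Id$ and $\tr G\le2t/(\alpha(k+1))$.

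By convexity, $-\log(1-\frac g{1+\alpha})\le g\log(1+1/\alpha)$ for $g\in[0,1]$. Hence \eqref{eq:dv} gives
\[
\frac{\E\,u^\top Gu}{2(1+\alpha)}\le\I_r-\frac12\E\log\det\Bigl(\Id-\frac G{1+\alpha}\Bigr)\le\I_r+\frac{t\log(1+1/\alpha)}{\alpha(k+1)} .
\]
Substituting into \eqref{eq:G} completes the proof.
\end{proof}

\begin{lemma}[Delay]\label{lem:delay}
For $k=\lceil d/B\rceil$, we have $\tr F_t\le\sum_{b=0}^{B-1}\Sigma_k(F_{t-bk})$.
\end{lemma}

\begin{proof}
The difference $F_t-F_{t-bk}$ has rank at most $bk$. Weyl's inequality gives $\mu_{bk+j}(F_t)\le\mu_j(F_{t-bk})$ whenever $bk+j\le d$. Sum over $0\le b<B$ and $1\le j\le k$, and use $F_{t-bk}\succeq0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $k=\lceil d/B\rceil$, so that $d\le Bk$ and $B(k+1)\le d+2B$. For $1\le t\le N$, the three lemmas give the \emph{delay inequality}
\begin{equation}\label{eq:delay}
\I_t\le\frac\Lambda B\sum_{b=0}^{B-1}\I_{t-bk}+E,\qquad E=\frac{4\lambda^2BN}{\alpha d}\log(1+1/\alpha).
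\end{equation}
Put $J_t=\I_t+E/(\Lambda-1)$. Then \eqref{eq:delay} reads $J_t\le\frac\Lambda B\sum_bJ_{t-bk}$. Since $x/(1-e^{-x})\le1+x$ for $x>0$, condition \eqref{eq:cond} implies
\[
\frac\Lambda B\sum_{b=0}^{B-1}e^{-wb/B}=\Lambda\,\frac{1-e^{-w}}w\cdot\frac{w/B}{1-e^{-w/B}}\le1 .
\]
In particular $\Lambda<B$. We claim that $J_t\le U_t:=\frac E{\Lambda-1}e^{w(t/(Bk)+1)}$ for $-Bk\le t\le N$. This is clear for $t\le0$. For $t\ge1$, induction gives
\[
\Bigl(1-\frac\Lambda B\Bigr)J_t\le\frac\Lambda B\sum_{b=1}^{B-1}e^{-wb/B}\,U_t\le\Bigl(1-\frac\Lambda B\Bigr)U_t .
\]
The lemma follows from $\I_N\le U_N$, $Bk\ge d$ and $\Lambda\ge\lambda^2$.
\end{proof}

\section{Failure Modes and Limitations}

\begin{remark}[Few probes]
Random probes miss the negative eigenvalue of $H=\ell\,\Id-(\ell+\gamma)e_1e_1^\top$ in high dimension, so the detection claim made for PSD-Probe in \cite{psd} does not hold in general. Theorem~\ref{thm:main} shows that no other choice of $o(d\sqrt\kappa\log d)$ probes can repair it.
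\end{remark}

\begin{remark}[Large condition numbers]
Like \cite{ser18}, we need $d$ to be polynomially large in $\kappa$. We have not optimized the exponent. We do not determine the complexity as $\kappa$ approaches $d^2$, where reading the whole matrix becomes competitive.
\end{remark}

\begin{remark}[Scope]
Corollary~\ref{cor:values} concerns one saddle. It does not show that the full cost is paid again at each saddle of a long run. The exact constants in Theorem~\ref{thm:sharp} concern the model \eqref{eq:model} with known $\lambda$, and we claim no worst-case guarantee for Algorithm~\ref{alg:cyclic}.
\end{remark}

\begin{table}[H]
\centering
\caption{Lower bounds for extreme eigenvalues and eigenvectors in high dimension.}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Result} & \textbf{Query} & \textbf{Adaptivity} & \textbf{Lower Bound}\\
\midrule
Theorem~\ref{thm:main} & linear & full & $\Omega(d\sqrt\kappa\log d)$ measurements\\
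Theorem~\ref{thm:rounds} & linear & $d^{2-\beta}$ per round & $\Omega(\sqrt\kappa\log d)$ rounds\\
Simchowitz et al.\ \cite{ser18} & $Hv$ & full & $\Omega(\sqrt\kappa\log d)$ products\\
Kacham and Woodruff \cite{kacham23} & linear & $d^{2-\beta}$ per round & $\Omega(\log d/\log\log d)$ rounds\\
Li and Woodruff \cite{lw16} & linear & none & $\Omega(d^2)$ measurements\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:testing} (Detection and Recovery)}

\paragraph{Posterior second moment.} Let $C_N=\E[uu^\top-\Id\mid y_1,\dots,y_N]$. For a standard normal $g$ and $|a|\le1/4$,
\[
\log\E e^{a(g^2-1)}=-a-\tfrac12\log(1-2a)\le2a^2 .
\]
By diagonalization, $\log\E\exp(\frac14\ip A{uu^\top-\Id})\le1/8$ for every fixed symmetric $A$ with $\norm A_F\le1$. Apply \eqref{eq:dv} with $A=C_N/\norm{C_N}_F$, taking $A=0$ if $C_N=0$. This gives
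\begin{equation}\label{eq:C}
\E\norm{C_N}_F\le4\I_N+\tfrac12 .
\end{equation}
Since $\E\ip uv^2=1+\E\,v^\top C_Nv$, the recovery bound follows.

\paragraph{Continuous time.} For detection we stop when the posterior second moment becomes large. To avoid an overshoot, we reveal each answer gradually. Let $Z$ be a Brownian motion independent of $u$. Define $Y$ on $[0,N]$ by $Y_0=0$ and
\[
dY_s=h_s(u)\,ds+dZ_s,\qquad h_s(u)=\theta\ip{Q_{\lceil s\rceil}}{uu^\top-\Id},
\]
where the queries are computed from the increments $y_t=Y_t-Y_{t-1}$. These increments have the law \eqref{eq:answers}. Under $\Prob_0$, the process $Y$ is a Brownian motion.

Let $(\mathcal F_s)$ be the filtration of $Y$, and put $C_s=\E[uu^\top-\Id\mid\mathcal F_s]$. The likelihood of $u$ at time $s$ is $\exp(\int_0^sh_r\,dY_r-\frac12\int_0^sh_r^2\,dr)$. At $s=N$ it depends only on the increments $y_t$, so the two definitions of $C_N$ agree.

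The martingale $C_s$ is continuous, by Bayes' formula and dominated convergence. Indeed, each completed unit interval contributes a factor at most $e^{y_t^2/2}$ to the likelihood. For $s\in(t-1,t]$, the current interval contributes a factor at most
\[
\min\Bigl\{\exp\frac{(Y_s-Y_{t-1})^2}{2(s-t+1)},\ \exp\bigl(\theta(\norm u^2+\sqrt d)\,|Y_s-Y_{t-1}|\bigr)\Bigr\}.
\]
The first bound serves away from $t-1$. The second is dominated by a constant times $e^{\norm u^2/4}$ near $t-1$.

We have $\E\int_0^Nh_s^2\,ds<\infty$. The innovation theorem and the associated likelihood formula \cite[Chapter~7]{ls01} then give the following. With
\[
b_s=\E[h_s(u)\mid\mathcal F_s]=\theta\ip{Q_{\lceil s\rceil}}{C_s},
\]
the process $Y_s-\int_0^sb_r\,dr$ is an $(\mathcal F_s)$-Brownian motion under $\Prob_\lambda$. The density of $\Prob_\lambda$ with respect to $\Prob_0$ on $\mathcal F_s$ is $\exp(\int_0^sb_r\,dY_r-\frac12\int_0^sb_r^2\,dr)$.

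\paragraph{Stopping.} Fix $a>0$ and let $S=\min\{N,\inf\{s:\norm{C_s}_F\ge a\}\}$. Since $C_0=0$, we have $\norm{C_S}_F\le a$, and $b$ is bounded up to time $S$. On the event $\{s<S\}$, optional sampling gives $b_s=\theta\,\E[\ip{Q_{\lceil s\rceil}}{C_S}\mid\mathcal F_s]$. By Jensen's inequality and the orthonormality of the queries,
\[
\mathrm{KL}\bigl(\Prob_\lambda|_{\mathcal F_S}\,\big\|\,\Prob_0|_{\mathcal F_S}\bigr)=\frac12\E\int_0^Sb_s^2\,ds\le\frac{\theta^2}2\,\E\sum_{t=1}^N\ip{Q_t}{C_S}^2\le\frac{\theta^2a^2}2 .
\]
For an event $D\in\mathcal F_N$, the event $D\cap\{S=N\}$ lies in $\mathcal F_S$. Pinsker's inequality and Doob's maximal inequality give
\[
\Prob_\lambda(D)-\Prob_0(D)\le\frac{\theta a}2+\Prob_\lambda(S<N)\le\frac{\theta a}2+\frac{\E\norm{C_N}_F}a .
\]
Optimizing over $a$ and using \eqref{eq:C}, we obtain $\mathrm{TV}^2\le2\theta\,\E\norm{C_N}_F\le\theta(8\I_N+1)$.\qed

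\subsection{Proof of Lemma~\ref{lem:spectrum} (Location of the Spectrum)}

With probability $1-o(1)$, we have $|\norm u^2/d-1|\le d^{-1/3}$. By rotation invariance, it therefore suffices to study $M'=W+\lambda e_1e_1^\top$.

\paragraph{Upper bounds.} Let $g\sim\mathcal N(0,\Id)$. For unit vectors $v$ and $v'$,
\[
\E(v^\top Wv-v'^\top Wv')^2=\tfrac4d(1-\ip v{v'}^2)\le\tfrac4d\norm{v-v'}^2 .
\]
The Sudakov--Fernique inequality thus lets us replace $v^\top Wv$ by $2\ip gv/\sqrt d$ when bounding expected maxima. This gives $\E\lambda_{\max}(\pm W)\le2$ and
\[
\E\lambda_{\max}(M')\le\E\max_{|c|\le1}\Bigl(\lambda c^2+\frac{2\norm g\sqrt{1-c^2}+2|g_1|}{\sqrt d}\Bigr)\le\lambda+\frac1\lambda+\frac2{\sqrt d}.
\]
The last step uses $2xy\le x^2/\lambda+\lambda y^2$. By Gaussian concentration, each of these eigenvalues exceeds its mean by $r$ with probability at most $e^{-dr^2/4}$. Take $r=d^{-1/3}$.

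\paragraph{Lower bound.} In an orthonormal basis that starts with $e_1$, the matrix $W$ is tridiagonal, with diagonal entries distributed as $\mathcal N(0,2/d)$ and $j$th off-diagonal entry distributed as $\chi_{d-j}/\sqrt d$ \cite{de02}. Let $n=\lceil d^{1/4}\rceil$, and let $A$ be the adjacency matrix of the path on $n$ vertices. With probability $1-o(1)$, all entries of the leading $n\times n$ block of $W$ are within $d^{-1/3}$ of those of $A$. The corresponding block of $M'$ is then within $3d^{-1/3}$ of $A+\lambda e_1e_1^\top$ in norm. The vector $v=(1,\lambda^{-1},\dots,\lambda^{1-n})$ satisfies
\[
(A+\lambda e_1e_1^\top)v=(\lambda+1/\lambda)v-\lambda^{-n}e_n ,
\]
and $\lambda^{-n}\le\exp(-d^{1/8}/2)$. Its Rayleigh quotient gives the lower bound.\qed

\subsection{Proof of Lemma~\ref{lem:cyclic} (Progress of Cyclic-Probe)}

\paragraph{The noise is fresh.} The $q_t$ are orthonormal, and the $p_t$ are unit vectors because $\sum_jc_j^2=1$. Let $E_t$ be the range of $\Pi_t$. Step $t$ uses $M$ only through the measurements in
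\[
\mathcal Q_t=\{ep_t^\top+p_te^\top:e\in E_t\}.
\]
These spaces are mutually orthogonal. Indeed, for $s<t$, $e\in E_t$ and $e'\in E_s$, the inner product of the two matrices is
\[
2\ip e{e'}\ip{p_t}{p_s}+2\ip e{p_s}\ip{p_t}{e'} .
\]
The second term vanishes because $e$ is orthogonal to all $q_r$ with $r<t$. If $t-s<B$, then $e$ and $e'$ are supported on different blocks. If $t-s\ge B$, then $p_t$ and $p_s$ involve disjoint sets of the $q_r$. So the first term vanishes too.

Consequently, given $u$ and the earlier vectors $\Pi_sMp_s$, the vector $g_t=\sqrt d\,\Pi_tWp_t$ is a standard Gaussian in $E_t$. Since $p_t\perp V$ for $t\le T$, every $\mathcal Q_t$ is also orthogonal to the symmetric matrices supported on $V$. This proves the claim about the compression of $W$, under both hypotheses.

\paragraph{The recursion.} Put $a_t=\ip u{q_t}$, $m_t=\ip u{p_t}=\sum_jc_ja_{t-j}$, $\nu_t=\norm{\Pi_tu}$ and $\xi_t=\ip{g_t}u/\nu_t$. The $\xi_t$ are independent standard normals, independent of $u$. Since $\Pi_tp_t=0$, we have
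\[
\sqrt d\,\Pi_tMp_t=g_t+\frac{\lambda m_t}{\sqrt d}\,\Pi_tu .
\]
Writing $D_t$ for the norm of this vector, we get
\begin{equation}\label{eq:a}
a_t=\frac{\lambda\nu_t^2}{\sqrt d\,D_t}\,m_t+\frac{\nu_t}{D_t}\,\xi_t .
\end{equation}
Let $b_t=\varrho^{-t}a_t$. We compare it with the sequence given by $\bar b_t=b_t$ for $t\le0$ and
\[
\bar b_t=\sum_{j=1}^Bc_j^2\,\bar b_{t-j}+\varrho^{-t}\xi_t\qquad(t\ge1).
\]

\paragraph{Error control.} Implied constants may depend on $\lambda$, $B$ and $\sigma$. Note that $T=O(\log d)$ and $\varrho^{2T}=\Theta(d^\sigma)$. With probability $1-o(1)$, the following both hold:
\begin{itemize}[leftmargin=*]
\item the squared norms of all blocks of $u$, and of all $g_t$, equal $(d/B)(1+O(d^{-1/3}))$;
\item $\max_{t\le0}|b_t|+\sum_{t=1}^T\varrho^{-t}|\xi_t|\le\log d$, which implies $|\bar b_t|\le\log d$ for all $t\le T$.
\end{itemize}
Work on this event, and suppose that $|b_s|\le2\log d$ for all $s<t$. Then
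\[
m_t^2\le\sum_{s<t}a_s^2=O(d^\sigma\log^2d).
\]
The number $\nu_t^2$ differs from the squared norm of a block of $u$ by at most $\sum_{s<t}a_s^2$. Also $|D_t-\norm{g_t}|\le\lambda|m_t|\nu_t/\sqrt d$. Hence $\nu_t$ and $D_t$ both equal $\sqrt{d/B}\,(1+O(d^{-c}))$, with $c=(1-\sigma)/3$. Since $\lambda\varrho^{-j}/\sqrt B=c_j$, equation \eqref{eq:a} becomes
\[
b_t=\sum_{j=1}^Bc_j^2\,b_{t-j}+\varrho^{-t}\xi_t+O(d^{-c}\log d).
\]
The weights $c_j^2$ sum to one, so the errors at most add up. By induction, $|b_t-\bar b_t|=O(t\,d^{-c}\log d)$ and $|b_t|\le2\log d$ for all $1\le t\le T$. This proves the upper bound on $\sum_ta_t^2$.

Finally, $\bar b_T$ is a fixed convex combination of $b_{1-B},\dots,b_0$, plus an independent Gaussian. These $B$ variables are independent centered Gaussians of variance at least one. So $\bar b_T$ is Gaussian with variance at least $1/B$, and $|\bar b_T|\ge2/\log d$ with probability $1-o(1)$. Then $|b_T|\ge1/\log d$, and $a_T^2\ge d^\sigma/\log^3d$ for large $d$.\qed

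\end{document}
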